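# Universal bounds on the correlation length of random field Ising chains, and the limits of a one-site approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising chain with a constant ferromagnetic bond and independent, identically distributed fields, and determine the accuracy of two simplifications used by Nikoletopoulos and Coolen in their treatment of its replicated transfer matrix. Let $\xi$ be the correlation length, $\tilde\xi$ their one-site approximation to it, and $2d$ the mean length of a domain. For every field distribution and every temperature we prove $\xi\le d$. For symmetric distributions, with no moment condition, we also prove $\xi\ge d/800$ and give an explicit formula for both lengths up to universal factors. For symmetric non-zero fields, $\tilde\xi$ is the square root of $\xi$, up to a factor bounded in terms of the distribution of field over temperature alone. If the distribution is symmetric and has no atoms, every zero-temperature limit point of $\tilde\xi^2/\xi$ lies in $[1,3]$. Here 1 is optimal, and 3 cannot be replaced by a number below $e$. Without symmetry, either of $\xi$ and $\tilde\xi$ can be arbitrarily large while the other stays bounded.

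## 1. Introduction

In an Ising chain without disorder, one $2\times2$ matrix gives both the correlation length and the density of domain walls, and in zero field each determines the other. Random fields appear to break this link. The wall density still follows from the stationary distribution of the effective field. The decay of averaged correlations, however, is controlled by rare stretches of the chain. Weigt and Monasson [2] showed, using replicated transfer matrices, that the $\rho$-th moment of the connected correlation decays like $\lambda_\rho^{\ell}$, where $\lambda_\rho$ is the leading eigenvalue of an integral operator. This eigenvalue is rarely known explicitly.

Nikoletopoulos and Coolen [1] approached the same operators through an ansatz for the eigenvectors, and evaluated correlations with two further simplifications. The first is an orthogonality assumption, which reduces the averaged correlation to a constant plus one exponential. For symmetric fields, and normalized at distance zero, it identifies $\lambda_1$ with the nearest-neighbour correlation $a_1$. The second replaces the eigenfunction belonging to $\lambda_\rho$ by the stationary field distribution, so that $\lambda_\rho$ becomes a one-site average $\kappa_\rho$. They found good agreement with simulations of short-range correlations, and left the validity of both steps open.

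Lucibello, Morone and Rizzo [3] later obtained full spectral expansions of the correlations, which contain infinitely many terms. Explicit results exist for special field distributions [5–7]. For strong bonds and fields of finite variance, the Imry–Ma picture [4] was made quantitative by Fisher, Le Doussal and Monthus [8], and its description of the domains was proved by Collin, Giacomin and Hu [9]. These explicit results concern particular distributions or limits. We know of no earlier comparison of $\lambda_1$ with $a_1$ or $\kappa_1$ that is uniform in the distribution, the bond and the temperature.

In this paper we give such comparisons, for a constant bond $J>0$ and i.i.d. fields. Put

$$\xi=\frac1{1-\lambda_1},\qquad \tilde\xi=\frac1{1-\kappa_1},\qquad d=\frac1{1-a_1}.$$

We first show that $\xi\le d$ for all field distributions (Theorem 1). For symmetric fields the inequality is strict unless the fields vanish, but it is never off by more than a universal factor (Theorem 2). The first simplification therefore always gives the right order of magnitude for $d$ in this case.

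The second simplification behaves differently. For any fixed symmetric non-zero field distribution and fixed temperature, $\tilde\xi$ is of order $\sqrt\xi$, uniformly in $J$ (Theorem 3). For symmetric distributions without atoms, at low temperature, we determine $\xi$ from $\tilde\xi$ within a factor 3. In that setting we also show that repairing the approximation by iterating the functional map of [1] takes a number of steps proportional to $\xi$ (Theorem 4).

Some of our tools are classical. We use the monotone coupling familiar from exact sampling [10], the symmetry between left and right eigenfunctions noted in [3], and the splitting of a random walk at its minimum [11]. At zero temperature the problem becomes an exit problem for a symmetric walk. Exit-time estimates with universal constants go back to Pruitt [12] (see also [13]), and the truncated second moment in Theorem 2 is the quantity that appears there.

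## 2. Definitions

We consider the infinite chain with Hamiltonian

$$H(\sigma)=-J\sum_i\sigma_i\sigma_{i+1}-\sum_i\theta_i\sigma_i ,\qquad J>0,$$

where the $\theta_i$ are independent real random variables with common law $p$. We call $p$ symmetric if $\theta$ and $-\theta$ have the same law. Thermal averages are written $\langle\cdot\rangle$, and $E$ averages over all randomness present. Until section 5 we measure $J$ and $\theta$ in units of the temperature. Put $t=\tanh J$ and

$$A(x)=\operatorname{artanh}(t\tanh x),\qquad A'(x)=\frac{\sinh 2J}{\cosh 2J+\cosh 2x}\in(0,t].$$

The effective fields from the left obey

$$x_i=y_i+\theta_i,\qquad y_{i+1}=A(x_i). \tag{1}$$

This map contracts, so it has a unique stationary solution. We write $\Psi$ for the law of $y_i$, carried by $[-J,J]$, and $\Phi=p*\Psi$ for that of $x_i$. The fields $y_i'$, $x_i'$ from the right have the same laws. The Gibbs measure is unique, and we set $a_1=E\langle\sigma_0\sigma_1\rangle$. The density of domain walls is $(1-a_1)/2$, so $2d$ is the mean domain length.

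For integer $\rho\ge1$, the single-argument operator of [1] at $n=0$ acts on measures by

$$\int f\,\mathrm d(\Lambda_\rho\nu)=\int\nu(\mathrm dx)\,A'(x)^\rho\,Ef(A(x)+\theta).$$

The normalized map $\nu\mapsto\Lambda_\rho\nu/(\Lambda_\rho\nu)(\mathbb R)$ is continuous on the compact convex set of laws $p*\psi$, with $\psi$ a law on $[-J,J]$. By the Schauder–Tychonoff theorem it has a fixed point $\Phi_\rho$. The eigenvalue and its one-site approximation are

$$\lambda_\rho=\int A'^\rho\,\mathrm d\Phi_\rho,\qquad \kappa_\rho=\int A'^\rho\,\mathrm d\Phi .$$

Let $\Pi_k(y)=\prod_{i<k}A'(x_i)^\rho$, for the solution of (1) with $y_0=y$. Two solutions started in $[-J,J]$ differ by at most $2Jt^i$ at step $i$, and $|(\log A')'|\le2$. Their products therefore differ by a factor of at most $C=e^{4\rho J/(1-t)}$. Since $\lambda_\rho^k$ is an average of $E\Pi_k(y)$ over $y\in[-J,J]$,

$$C^{-1}\lambda_\rho^k\le E\Pi_k(y)\le C\lambda_\rho^k\qquad(|y|\le J). \tag{2}$$

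Thus $\lambda_\rho$ does not depend on the fixed point chosen. Differentiating $\langle\sigma_\ell\rangle=\tanh(x_\ell+y'_\ell)$ with respect to $\theta_0$ shows that the $\rho$-th power of the connected correlation is $\Pi_\ell(y_0)\operatorname{sech}^{2\rho}(x_\ell+y'_\ell)$. Its average is therefore of order $\lambda_\rho^\ell$.

We put $\xi_\rho=1/(1-\lambda_\rho)$, which differs from $-1/\log\lambda_\rho$ by less than one, and $\tilde\xi_\rho=1/(1-\kappa_\rho)$. We drop the index when $\rho=1$. By (2) and Jensen's inequality, $\lambda^\rho\le\lambda_\rho\le\lambda$, and likewise $\kappa^\rho\le\kappa_\rho\le\kappa$. Hence

$$\xi/\rho\le\xi_\rho\le\xi,\qquad \tilde\xi/\rho\le\tilde\xi_\rho\le\tilde\xi . \tag{3}$$

## 3. Construction and properties of a domain wall process

### 3.1. A preliminary: two spins

Put $\chi(z)=\frac12(1+\tanh z)$ and $q_\pm(x)=\chi(\pm x-J)$. Then

$$q_++q_-=1-A',\qquad \frac{q_+(x)}{A'(x)}=\frac{e^{2x}+e^{-2J}}{2\sinh2J}. \tag{4}$$

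Consider two spins with weight $e^{x\sigma+J\sigma\sigma'+w\sigma'}$. Given $\sigma'=\mp1$, the first spin equals $\pm1$ with probability $q_\pm(x)$. The same holds with the roles of the spins exchanged. Computing $P(\sigma'=-1)$ and $P(\sigma=-1,\sigma'=1)$ in two ways gives

$$\chi(-w-A(x))=q_-(w)+A'(w)\,\chi(-x-A(w)), \tag{5}$$

$$q_-(x)\,\chi(w+A(x))=q_+(w)\,\chi(-x-A(w)). \tag{6}$$

In a uniform field, $\Phi_1$ sits at the fixed point $x^*$ of (1). The magnetization is then $\mu=(q_+(x^*)-q_-(x^*))/(1-\lambda)$, and $a_1=\mu^2+(1-\mu^2)\lambda$. We will show that disorder turns this identity into an inequality.

### 3.2. Marks

Given the fields, draw independent marks $\zeta_i\in\{1,-1,0\}$ with probabilities $q_+(x_i)$, $q_-(x_i)$ and $A'(x_i)$. Let $\sigma_i$ be the first non-zero mark at a position $j\ge i$. Thus $\sigma_i=\zeta_i$ if $\zeta_i\ne0$, and $\sigma_i=\sigma_{i+1}$ otherwise.

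Read from right to left, these spins form a Markov chain in which $\sigma_i$ has conditional law proportional to $e^{(x_i+J\sigma_{i+1})\sigma_i}$. The Gibbs measure is a chain with the same transitions. Each mark is non-zero with probability at least $1-t$, so the transitions determine the law. The spins $\sigma_i$ therefore have the Gibbs law.

Let $s_i$ be the last non-zero mark at a position $j<i$. Then $(y_i,s_i)$ is a stationary Markov chain running from left to right. By stationarity, the events $\sigma_0\ne\sigma_1$ and $s_0\neq s_1$ both have probability

$$\sum_{k\ge1}P(\zeta_0\zeta_k=-1,\ \zeta_1=\dots=\zeta_{k-1}=0).$$

Hence

$$P(s_0\ne s_1)=\tfrac12(1-a_1). \tag{7}$$

### 3.3. An inequality for arbitrary fields

Define

$$\bar q_\pm=\int q_\pm\,\mathrm d\Phi_1,\qquad \mu=\frac{\bar q_+-\bar q_-}{1-\lambda},\qquad V_\pm(y)=\int\Phi_1(\mathrm dw)\,\chi(\mp(y+w)).$$

Note that $\bar q_++\bar q_-=1-\lambda$ and $V_++V_-=1$.

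Fix $y$, write $x=y+\theta$, and put $f(w)=E\chi(-x-A(w))$. The eigenvalue equation gives $\int A'f\,\mathrm d\Phi_1=\lambda V_+(y)$. Integrating (5) against $\Phi_1$, and doing the same with all signs reversed, we obtain

$$EV_\pm(A(x))=\bar q_\mp+\lambda V_\pm(y). \tag{8}$$

Next we integrate (6). The function $q_+/A'$ is strictly increasing by (4), and $f$ is strictly decreasing. They are therefore negatively correlated under the probability measure $A'\Phi_1/\lambda$, under which their means are $\bar q_+/\lambda$ and $V_+(y)$. So

$$E\big[q_-(x)V_-(A(x))\big]=\int q_+f\,\mathrm d\Phi_1\le\bar q_+V_+(y). \tag{9}$$

Equality holds exactly when $\Phi_1$ is a point mass.

If $s_0=1$, then $s_1=-1$ with probability $q_-(x)$. Using $1+V_--V_+=2V_-$, and then (8) and (9), we find

$$\begin{aligned}
E\big[V_{s_1}(y_1)+\mathbf 1_{s_1\ne s_0}\mid y_0=y,\ s_0=1\big]&=EV_+(A(x))+2E\big[q_-(x)V_-(A(x))\big]\\
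&\le\bar q_-+(\lambda+2\bar q_+)V_+(y)\\
&=V_{s_0}(y)+\bar q_+V_+(y)+\bar q_-V_-(y).
\end{aligned}$$

The same final bound holds for $s_0=-1$. In the stationary state $EV_{s_1}(y_1)=EV_{s_0}(y_0)$, and (8) gives $EV_\pm(y_0)=\bar q_\mp/(1-\lambda)$. Averaging and using (7) yields

$$\tfrac12(1-a_1)\le\frac{2\bar q_+\bar q_-}{1-\lambda}=\tfrac12(1-\lambda)(1-\mu^2).$$

Finally, $\Phi_1$ is a point mass exactly when $p$ is. Indeed, $\Phi_1$ is a convolution with $p$, and for constant $\theta$ the map (1) contracts to a point. We have proved the following.

**Theorem 1.** *For every $J>0$ and every field law,*

$$a_1\ge\mu^2+(1-\mu^2)\lambda ,$$

*with equality if and only if the field is non-random. In particular $\xi\le d$, and this is strict whenever the field is random.*

### 3.4. A variational bound for symmetric fields

From here on $p$ is symmetric, unless stated otherwise. With $m=\tanh x$ and $m'=\tanh x'$, put

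$$K(x,x')=A'(x)\operatorname{sech}^2(A(x)+x')=\frac{t(1-m^2)(1-m'^2)}{(1+tmm')^2}.$$

Define $Q(\nu,\nu')=\iint K^\rho\,\mathrm d\nu\,\mathrm d\nu'$ for even measures that integrate $A'^\rho$. The power series of $(1-tmm')^{-2\rho}$ has positive coefficients, so $K(x,-x')^\rho$ is a positive definite kernel. Hence $Q$ is positive semidefinite on even measures. The operator $\Lambda_\rho$ preserves evenness, and it is symmetric for $Q$, since

$$Q(\nu,\Lambda_\rho\nu')=\iint\nu(\mathrm dx)\,\nu'(\mathrm dx')\,A'(x)^\rho A'(x')^\rho\,E\operatorname{sech}^{2\rho}(A(x)+A(x')+\theta). \tag{10}$$

Take $\nu$ positive, even and non-zero, and put $c_k=Q(\nu,\Lambda_\rho^k\nu)$. The Cauchy–Schwarz inequality gives $c_k/c_0\le(c_{2k}/c_0)^{1/2}$, and (2) gives $c_k=O(\lambda_\rho^k)$. Iterating the first inequality, we obtain

$$\lambda_\rho^k\ge c_k/c_0 . \tag{11}$$

We may take Lebesgue measure for $\nu$. Then $\int K(x,x')^\rho\,\mathrm dx$ is a constant multiple of $A'(x')^\rho$, and $\int A'^\rho\le\int A'=2J$. So (11) implies

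$$\lambda_\rho^k\ge\frac1{2J}\int_{\mathbb R}\mathrm dx_0\;E\prod_{i=0}^{k}A'(x_i)^\rho . \tag{12}$$

## 4. Applications: symmetric fields at any temperature

The pair $(\sigma_0,\sigma_1)$ has the two-spin law of section 3.1, with independent fields $x,x'$ of law $\Phi$. Hence

$$1-\langle\sigma_0\sigma_1\rangle=\frac{(1-t)(1-mm')}{1+tmm'}.$$

Put $U=m^2$ and $U'=m'^2$. Averaging over the sign of $mm'$ gives the first of the identities

$$1-a_1=Eg(UU'),\qquad 1-A'(x)=g(U),\qquad g(u)=\frac{(1-t)(1+tu)}{1-t^2u}. \tag{13}$$

The second is a direct calculation.

### 4.1. The correlation length up to a universal factor

We compare both $1-\lambda$ and $1-a_1$ with

$$\Gamma=\inf_{r\ge0}\Big\{(1-t)\cosh2r+E\min\Big(1,\frac{\theta^2}{r_*^2}\Big)\Big\},\qquad r_*=\max(1,r).$$

*Upper bound on $1-\lambda$.* Let $r<J$, and let $\psi$ be an even probability measure on $[-r,r]$. Use (11) with $\rho=k=1$, choosing $\nu$ so that $A$ maps $A'\nu$ to $\psi$. By (10),

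$$c_1=EF(\theta),\qquad F(\theta)=\iint\psi(\mathrm dy)\,\psi(\mathrm dy')\operatorname{sech}^2(y+y'+\theta).$$

For $y=A(x)$, $y'=A(x')$ and $n=\tanh y\tanh y'$, one has

$$1-\frac{A'(x)A'(x')\operatorname{sech}^2(y+y')}{K(x,x')}=\frac{(1-t)(t-n^2)}{t(1+n)^2}\le(1-t)\frac{1-n}{1+n}\le b,$$

where $b=(1-t)\cosh2r$. It follows that $F(0)\ge(1-b)c_0$.

The ratio $F/F(0)$ is non-negative. It is also the characteristic function of the probability density proportional to $\hat\psi(\omega)^2\,\omega/\sinh(\pi\omega/2)$, so it is at most one. Therefore (11) gives

$$1-\lambda\le b+E\big[1-F(\theta)/F(0)\big].$$

If $r\le1$, take $\psi=\delta_0$. The bracket is then $\tanh^2\theta\le\min(1,\theta^2)$.

If $r>1$, take $\psi$ with density proportional to $\cos(\pi y/2r)$. By Plancherel's identity the normalized weight $\hat\psi^2$ has second moment $\pi^2/4r^2$. Multiplying it by $\omega/\sinh(\pi\omega/2)$, which decreases in $|\omega|$, cannot raise this moment. The bracket is therefore at most $\min(1,\pi^2\theta^2/8r^2)$.

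For $r\ge J$ we have $(1-t)\cosh2r\ge(1+t^2)/(1+t)>4/5$. Since $\pi^2/8<5/4$, the three cases together give

$$1-\lambda\le\tfrac54\Gamma. \tag{14}$$

*Lower bound on $1-a_1$.* Choose $r\ge0$ such that, under $\Psi$, both $P(|y|\le r)\ge0.9$ and $P(|y|\ge r)\ge0.1$. We bound the two terms in $\Gamma$ at this value of $r$.

With probability at least $0.01$, both $|A(x)|$ and $|A(x')|$ are at least $r$. On this event $z=|mm'|$ satisfies $tz\ge\tanh^2r$. Since $(1+tz)^2\le(1+t)(1+tz^2)$,

$$g(z^2)\ge\frac{1-t}2\,\frac{1+tz}{1-tz}\ge\frac{1-t}{2}\cosh2r .$$

By (13), therefore,

$$(1-t)\cosh2r\le200\,(1-a_1). \tag{15}$$

For the second term, let $\mathcal F_i$ be generated by the fields and marks at positions $j<i$. Put $M_i=E[\sigma_i\mid\mathcal F_i]$, which is a function of $y_i$. Then

$$M^*:=E[\sigma_0\mid\mathcal F_1]=\zeta_0+(1-|\zeta_0|)M_1,\qquad 1-a_1=E\big[|\zeta_0|(1-\zeta_0M_1)\big].$$

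Since $EM_0^2=EM_1^2$,

$$E(M^*)^2-EM_0^2=E\big[|\zeta_0|(1-M_1^2)\big]\le2(1-a_1).$$

We also have $E[M^*\mid\mathcal F_0,\theta_0]=h(y_0+\theta_0)$, where $h(x)=\int\Psi(\mathrm dy')\tanh(x+y')$. So the left side above is at least the mean variance of $h(y_0+\theta_0)$ given $y_0$.

Conditioning also on $|\theta_0|$ lowers this mean variance and leaves a fair random sign. What remains is $\frac14E[h(y_0+|\theta_0|)-h(y_0-|\theta_0|)]^2$. Jensen's inequality in $y_0$ now gives

$$E\,\phi(|\theta|)^2\le2(1-a_1), \tag{16}$$

where, for independent $y,y'$ of law $\Psi$,

$$\phi(a)=\tfrac12E\big[\tanh(y+y'+a)-\tanh(y+y'-a)\big]=E\,\frac{\sinh2a}{\cosh2a+\cosh2(y-y')}.$$

The last step uses the symmetry of $\Psi$.

Let $0<a\le r_*$. Divide $[-r_*,r_*]$ into at most $3r_*/\max(1,a)$ intervals of length at most $\max(1,a)$. By the Cauchy–Schwarz inequality, $y$ and $y'$ lie in the same interval with probability at least $0.81\max(1,a)/3r_*$.

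On this event the last fraction is at least $\min(1,a)/4$. Indeed, it is at least $a/\cosh2$ when $a\le1$, and at least $\frac12\tanh2$ when $a\ge1$. As $\phi$ is increasing, we conclude that

$$\phi(a)\ge\frac{0.81}{12}\min(1,a/r_*)\qquad\text{for all }a\ge0.$$

By (16), the second term in $\Gamma$ is at most $440(1-a_1)$. Combining this with (14), (15) and Theorem 1 gives the following.

**Theorem 2.** *For every $J>0$ and every symmetric field law,*

$$\frac{\Gamma}{640}\le1-a_1\le1-\lambda\le\frac54\,\Gamma .$$

*In particular $d/800\le\xi\le d$.*

This is a form of the Imry–Ma estimate that needs no assumption on the tails. In zero field, $\Gamma=1-t$. For a fixed non-zero symmetric law of finite variance, it gives $\xi\asymp J^2$ as $J\to\infty$. If $P(|\theta|>u)\asymp u^{-\alpha}$ with $0<\alpha<2$, it gives $\xi\asymp J^\alpha$.

### 4.2. The one-site approximation

Write $g(u)=\sum_kg_ku^k$. The coefficients are non-negative and sum to one. By (13),

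$$1-\kappa=\sum_kg_k\,EU^k,\qquad 1-a_1=\sum_kg_k\,(EU^k)^2 .$$

Hence

$$(1-\kappa)^2\le1-a_1\le1-\kappa. \tag{17}$$

We now reverse the first inequality. Put $N_i=\cosh y_i/\cosh J\le1$. For $U=\tanh^2x_0$ we have $N_1^2=(1-t^2)/(1-t^2U)$, so $g(U)\le N_1^2\le2g(U)$. Also $g(UU')\le\sqrt{g(U)g(U')}$, because $g$ is increasing. Writing $N$ for a variable with the law of $N_i$, we get

$$1-a_1\le(EN)^2,\qquad EN^2\le2(1-\kappa). \tag{18}$$

In terms of $z=\cosh x_0/\cosh J$,

$$N_1=\frac z{\sqrt{t^2+z^2}}\ge n(z):=\frac{z}{\sqrt{1+z^2}} .$$

Since $z-n(z)\le z\,n(z)^2$ and $n$ is increasing, $N_1+4N_1^2\ge\min(z,4)$.

The two signs of $\theta_0$ give two values of $z$, whose mean is $N_0\cosh\theta_0$. The mean of $\min(z,4)$ over the two signs is therefore at least

$$\min(N_0\cosh\theta_0,2)\ge N_0\min(\cosh\theta_0,2).$$

Taking expectations gives

$$4EN^2\ge\Delta\,EN,\qquad \Delta=E\min(\cosh\theta-1,\,1).$$

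By (18), $1-a_1\le64(1-\kappa)^2/\Delta^2$ whenever $\Delta>0$. Together with (17) and Theorem 2, this proves the following.

**Theorem 3.** *For every $J>0$ and every symmetric field law, $\xi\le d\le\tilde\xi^2$. If the fields are not identically zero, then also $\tilde\xi\le8\sqrt d/\Delta$, and hence*

$$\sqrt\xi\ \le\ \tilde\xi\ \le\ \frac{230}{\Delta}\sqrt\xi .$$

The quantity $\Delta$ does not involve $J$. For the fields $\pm\tilde\theta$ with equal probabilities, for example, the approximation gives a length of order $J$ as $J\to\infty$, while the true length is of order $J^2$. By (3), the same conclusions hold for every $\rho$, with constants depending on $\rho$.

## 5. Applications: low temperatures

We now restore the inverse temperature $\beta$ and let $\beta\to\infty$, with $J$ and $p$ fixed. We assume that $p$ is symmetric and has no atoms, and put $L=2J$.

### 5.1. The clipped walk

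Let $S_k=\theta_0+\dots+\theta_{k-1}$, with $S_0=0$, and let $D_k=\max_{j\le k}S_j-\min_{j\le k}S_j$ be the range. For $\ell>0$ put

$$v_k(\ell)=P(D_k<\ell),\qquad u_k(\ell)=P(0<S_1,\dots,S_k<\ell),\qquad R(\ell)=\sum_{k\ge0}v_k(\ell).$$

We omit the argument when $\ell=L$. The sum is finite, because $v_{j+k}\le v_jv_k$ and $v_k<1$ for large $k$. Splitting the path at its almost surely unique minimum, and using symmetry, gives

$$v_k=\sum_{j=0}^ku_ju_{k-j},\qquad R=\Big(\sum_ku_k\Big)^2 . \tag{19}$$

As $\beta\to\infty$, the map $A$ converges uniformly to the projection onto $[-J,J]$. Its derivative converges to the indicator of $(-J,J)$, locally uniformly away from $\pm J$. The limit of $y_k+J$ is thus the clipped walk

$$W_{k+1}=\min\big(L,\max(0,W_k+\theta_k)\big),$$

which is the hard wall process of [9].

While $D_k<L$, the copies started from $0$ and from $L$ equal $S_k-\min_{j\le k}S_j$ and $L+S_k-\max_{j\le k}S_j$. They meet, on a wall, at the first time that $D_k\ge L$. Their difference is therefore $(L-D_k)_+$, and the clipped walk has a unique stationary law. Every weak limit point of $\Psi$, shifted by $J$, is stationary for the clipped walk, so $\Psi$ converges.

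Let $G_k=E\Pi_k(y_0)$ in the stationary state. Since $p$ has no atoms, $G_k$ tends to the probability that $k$ consecutive steps are not clipped.

Let $c$ be the probability that a given step is clipped. A clipped step is followed by $k$ unclipped ones with joint probability $cu_k$. Summing over the position of the last clipped step gives $c\sum_k u_k=1$, so $c=R^{-1/2}$ by (19). Hence, for every $\rho$,

$$G_k-G_{k+1}\to u_k/\sqrt R,\qquad \tilde\xi_\rho\to\sqrt R . \tag{20}$$

By (13) and (17), $1-a_1$ lies between $(1-\kappa)^2$ and $E\min(g(U),g(U'))$. Both tend to $c^2$, so $d\to R$. Theorem 1 and (3) then give $\limsup\xi_\rho\le R$.

In the other direction, (12) and Fatou's lemma give $\liminf\lambda_\rho^k\ge E(L-D_k)_+/L$. Summing over $k$,

$$\liminf\xi_\rho\ge\bar R:=\frac1L\int_0^LR(\ell)\,\mathrm d\ell . \tag{21}$$

### 5.2. A factor three

We show that $R\le3\bar R$. Start the clipped walk at $0$, and let $\tau$ be the first time it reaches $L$.

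Cut time into epochs, each ending when the range of the increments within it first reaches $L$. An epoch has mean length $R$. In an epoch that starts at $0$, the walk stays below $L$ until the last step, and then ends on either wall with probability $1/2$. Wald's identity gives

$$E\tau=2R. \tag{22}$$

The same argument applies to an interval of any width $\ell$, with $R(\ell)$ in place of $R$.

Next let $\varphi(w)=\sum_{k\ge0}E_w(L-2W_k)$, where $E_w$ refers to the walk started at $w$. By symmetry and the coupling of section 5.1,

$$\varphi(0)=-\varphi(L)=\sum_kE(L-D_k)_+=L\bar R .$$

By monotonicity in $w$, the series converges uniformly and $\varphi$ is bounded. It satisfies $\varphi(w)-E_w\varphi(W_1)=L-2w$. Optional stopping at $\tau$ gives $E\sum_{k<\tau}(L-2W_k)=2L\bar R$. By (22), this reads

$$LR=L\bar R+E\sum_{k<\tau}W_k . \tag{23}$$

To bound the last term, fix $0<\ell<L$. Let $k_0<k_1<\dots$ be the times at which $W_k>L-\ell$. These are finite stopping times, so the steps $\theta_{k_j}$ are independent with law $p$. Use them to drive a second walk $W'_j$, clipped to $[L-\ell,L]$ and started at $L-\ell$.

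We claim that $W_{k_j}\ge W'_j$ for all $j$. This is clear whenever $W'_j=L-\ell$, and in particular for $j=0$. If it holds for $j$ and $W'_{j+1}>L-\ell$, then $W_{k_j+1}\ge W'_{j+1}$. So $k_{j+1}=k_j+1$, and the claim holds for $j+1$.

It follows that the number of times $k_j<\tau$ is at most the time that $W'$ takes to reach $L$. By (22) for width $\ell$, that time has mean $2R(\ell)$. Therefore

$$E\sum_{k<\tau}W_k=\int_0^LE\,\#\{k<\tau:W_k>L-\ell\}\,\mathrm d\ell\le2L\bar R .$$

Inserting this in (23) gives $R\le3\bar R$.

### 5.3. Iterating the functional map

A natural way to improve the approximation is to apply the normalized map of section 2 to $\Phi$ a number $k$ of times before evaluating the eigenvalue. This is the functional map of [1], restricted to the field variable. It produces the estimate $G_{k+1}/G_k$, and hence the length

$$\tilde\xi^{(k)}_\rho=\frac{G_k}{G_k-G_{k+1}}.$$

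By (20), its limit is at most $\sqrt R/u_k$ whenever $u_k>0$.

Sparre Andersen's theorem [11] states that $P(S_1,\dots,S_j>0)=\binom{2j}j4^{-j}$ for symmetric steps without atoms. Consequently

$$\sum_{j\le k}u_j\le(2k+1)\binom{2k}k4^{-k}\le\sqrt{2k+1}.$$

As $u_j$ is non-increasing, (19) gives $v_{2k}\le2u_k\sqrt{2k+1}$. Submultiplicativity gives $R\le2k+v_{2k}R$, so $v_{2k}\ge1/2$ for $k\le R/4$. For such $k$ we obtain $u_k\ge1/(4\sqrt{2k+1})$. We collect the results of this section.

**Theorem 4.** *Let $J>0$, and let the field law be symmetric and without atoms. For every integer $\rho\ge1$, as $\beta\to\infty$,*

$$d\to R,\qquad \tilde\xi_\rho\to\sqrt R,\qquad \frac R3\le\liminf\xi_\rho\le\limsup\xi_\rho\le R .$$

*Moreover, for each fixed integer $0\le k\le R/4$,*

$$\lim\tilde\xi^{(k)}_\rho\le4\sqrt{(2k+1)R}.$$

Thus, for large $R$, any fixed fraction of the true length is reached only after a number of iterations proportional to that length.

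### 5.4. Two extreme distributions

*The constant 1 is optimal.* Fix $0<\alpha<1$. Let $|\theta|$ be uniform on $[2L,3L]$ with probability $\alpha$, and uniform on $[0,\varepsilon]$ otherwise, with a fair sign. For $\ell\le L$ we have $v_k(\ell)\le(1-\alpha)^k$, with equality when $k\varepsilon<\ell$. Hence $R$ and $\bar R$ both tend to $1/\alpha$ as $\varepsilon\to0$.

By (21) and Theorem 4, letting $\beta\to\infty$ and then $\varepsilon\to0$ makes $\xi$, $d$ and $\tilde\xi^2$ all tend to $1/\alpha$. So the inequality $\xi\le\tilde\xi^2$ is sharp at every value of the correlation length.

*The constant 3 cannot be lowered below $e$.* We first note that, for any field law,

$$\limsup_{\beta\to\infty}\lambda^k\le P(D_k\le L). \tag{24}$$

Indeed, $\lambda^k\le E\sup_{|y|\le J}\Pi_k(y)$. If the supremum does not tend to zero, a convergent subsequence of starting points gives a $y$ with $y+S_j\in[-J,J]$ for all $j\le k$. This forces $D_k\le L$, and bounded convergence gives (24).

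Now take $\theta=\pm(L-\eta)$, with a fair sign and $\eta=LZ^M/4$, where $Z$ is uniform on $[0,1]$. Fix $k\ge1$ and let $M\to\infty$. The event $D_k<L$ requires the signs to alternate, which has probability $2^{1-k}$.

With probability tending to one, all the $\eta_i$ are small, and the largest in any block of consecutive steps exceeds the sum of the others. Blocks of even length then impose no condition. A block of odd length has a sum of modulus below $L$ exactly when its largest $\eta_i$ is in an odd position.

This holds for all odd blocks exactly when the sequence $(\eta_i)$ has no interior local maximum. There are $2^{k-1}$ such orderings out of $k!$, so $v_k\to1/k!$.

Fatou's lemma gives $\liminf_MR\ge e$. By (24), applied for arbitrarily large $k$, the correlation length tends to $1$ when first $\beta\to\infty$ and then $M\to\infty$. Hence the low-temperature limit points of $\tilde\xi^2/\xi$ and $d/\xi$ exceed any given number below $e$ once $M$ is large.

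## 6. Discussion

We have compared the eigenvalue that governs averaged correlations in the random field chain with two local quantities. The mean domain length bounds the correlation length from above for all fields, and for symmetric fields it determines it up to a universal factor. For symmetric non-zero fields, the one-site approximation of [1] gives the square root of the correlation length instead, up to the factor in Theorem 3. Theorem 4 suggests a simple remedy for continuous symmetric fields at low temperature: squaring the approximate length gives the true one within a factor 3.

The random field simulations of [1] could hardly reveal this discrepancy, since they concern distances one and two in chains with $d<5$. Symmetry is essential to our comparison of $\xi$ with $\tilde\xi$, as the appendix shows. It is not needed in Theorem 1, which therefore also applies to the effective chain in the replica symmetric treatment of the small-world ferromagnet in [1].

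We have not optimized the constants in Theorems 2 and 3, and we do not know whether $d\le3\xi$ holds for symmetric fields at all temperatures. The best constant in Theorem 4 lies between $e$ and $3$. For comparison, the Brownian value $\xi=8J^2/(\pi^2E\theta^2)$ of [8] and the Brownian mean range time $2J^2/E\theta^2$ give the ratio $\pi^2/4$. We have also not treated bonds of random magnitude, for which the monotonicity used in (9) is not available.

## Appendix. Fields without symmetry

We show that either of $\xi$ and $\tilde\xi$ can be arbitrarily large while the other is at most 20. Two-valued fields suffice.

*Large $\tilde\xi$.* Let $L=n+\frac12$, with $n$ a positive integer. Let $\theta=1$ with probability $1-\alpha$, and $\theta=-(n+1)$ with probability $\alpha$. Then $D_{n+1}>L$ always, so (24) gives $\xi\to1$ as $\beta\to\infty$.

The law $\Psi$ converges as in section 5.1. In the stationary clipped walk, a step lands strictly between the walls whenever it is positive and one of the preceding $n$ steps was negative. Hence

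$$\liminf_{\beta\to\infty}\kappa\ge(1-\alpha)\big(1-(1-\alpha)^n\big).$$

This is arbitrarily close to one for small $\alpha$ and large $n$.

*Large $\xi$.* Take $\beta=1$ and an integer $M\ge2$. Let $\theta=-M$ with probability $1/2M$, and $\theta=1$ otherwise. Stationarity gives $E[x-A(x)]=E\theta\ge1/4$, and $x\le J+1$ always.

For $x\le0$ we have $x-A(x)\le0$. For $0\le x\le J+1$, (4) gives

$$x-A(x)=\int_{-x}^xq_+(z)\,\mathrm dz\le\tfrac12e^{2(x-J)}\le\tfrac12(1+e^2)\,q_+(x)\le5\,(1-A'(x)).$$

Thus $1-\kappa\ge1/20$, and $\tilde\xi\le20$ for every $J$.

On the other hand, a block of $M+1$ fields contains exactly one negative field with probability at least $1/4$. Such a block has sum zero and partial sums in $[-M,M]$.

As $J\to\infty$, the map $A$ tends locally uniformly to the identity. For large $J$, the trajectory through such a block started at $2M$ therefore has all $x_i\in(0,3M+1]$. There $A(x)\le x$, so the trajectory ends at or below $2M$. The analogous statement holds at $-2M$.

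By monotonicity, the block maps $[-2M,2M]$ into itself, with all $|x_i|\le3M+1$. Restricting the average in (2) to sequences of such blocks gives

$$\lambda\ge4^{-1/(M+1)}A'(3M+1).$$

Hence $\liminf_{J\to\infty}\xi\ge(M+1)/\log4$, which is arbitrarily large.
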